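\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\bm A}
\newcommand{\Xb}{\overline X}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{Two-way reductions between symmetric and ordinary\\ discrete Fourier transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the discrete Fourier transform (DFT) of crystallographically symmetric data with the ordinary DFT. Fix a crystallographic group in any dimension, with finite symmetry quotient $G$, and consider admissible grids with $D$ points and bounded aspect ratio. Operations are counted in exact complex arithmetic with precomputed constants. We prove that a batch of $|G|$ symmetric transforms and one ordinary DFT on the same grid reduce to each other with $O(D)$ additional operations. Up to this linear term, the speedup $|G|$ is therefore attained for batches on every such grid, prime grids included, and cannot be exceeded. If $|G|$ divides $D$, a single symmetric transform is equivalent in the same sense to one ordinary DFT with $D/|G|$ points. Without this divisibility, it is equivalent to the cyclic DFT of length $\lfloor D/|G|\rfloor$, with error below every power of $1/D$ and with $O(D\log\log D)$ additional operations. Up to the latter term, a single exact transform on any admissible $N\times N\times N$ grid gains the factor $|G|$ over the row--column bound for the 194 noncubic space groups, and at least $|G|/2$ for the 36 cubic ones.
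\end{abstract}

\section{Introduction}\label{sec:intro}

A function on a periodic grid with $D$ points that is invariant under a finite group $G$ of crystallographic operations has about $D/|G|$ independent values. One expects its discrete Fourier transform (DFT) to be $|G|$ times cheaper than that of a general function. The customary benchmark is the Cooley--Tukey fast Fourier transform (FFT) \cite{CT}, but this benchmark has moved. Its leading constant has been lowered \cite{AR}, and recent preprints give $O(D(\log D)^{1-\delta})$ operations, for a fixed $\delta>0$, in exact arithmetic \cite{OpenAI,YL}. It is thus useful to measure the gain from symmetry without referring to a particular FFT.

Crystallographic FFTs go back to Ten Eyck \cite{TenEyck}, and Bricogne \cite{Bricogne} describes in general how a group action interacts with a factorization of the grid. Kudlicki, Rowicka and Otwinowski \cite{KRO} treat all 230 space groups on suitably factorable grids. They gain a factor equal to the number of symmetry operations, using a recursion to deal with special positions. Van der Hoeven, Lebreton and Schost \cite{HLS} prove the corresponding asymptotic gain for groups of coordinate permutations in any dimension, with sides that are powers of two. For prime sides, algorithms based on Rader's reindexing \cite{Rader} are given in \cite{AS,SB} and \cite[\S1.3.4.3.4.3]{Bricogne}. Most recently, Hou, Jiang and Tang \cite{HJT} have formulated a recursive symmetric FFT (SFFT) for $n$-dimensional crystallographic groups. A step of their algorithm cuts the grid into subgrids, called layers, and transforms one layer from each orbit. Its asymptotic speedup is the number of layers divided by the number of orbits. For three cubic groups and sides $2^j$, they state that full recursion approaches the speedup $|G|$.

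Three questions remain. The SFFT needs factorizations of the grid that are compatible with the group, and for a cubic group on a prime grid there is no proper one. Is the gain $|G|$ available on such grids? Layers with nontrivial stabilizers create new symmetric subproblems. Can the resulting recursion be replaced by one ordinary DFT of size $D/|G|$? Finally, the results above are upper bounds. Could some other method gain more than $|G|$?

We address these questions by reductions in both directions. The main observation is that, up to linear overhead, the cost of transforming a symmetric family of layers depends only on the \emph{number} of layers. Their stabilizers, shifts and fractional translations play no role. The contributions are as follows, always for a fixed group, admissible grids of bounded aspect ratio, and exact arithmetic with precomputed constants.

\begin{itemize}
\item \textbf{The optimal speedup.} A batch of $|G|$ symmetric transforms is exactly equivalent to one ordinary DFT on the same grid, with overhead $O(D)$. No factorization of the grid is needed. In particular, a single symmetric transform costs at least $1/|G|$ of the best ordinary DFT, minus $O(D)$ (Theorem~\ref{thm:exact}(i) and Corollary~\ref{cor:cost}).

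\item \textbf{Full reduction in one step.} If $|G|$ divides $D$, one symmetric transform is exactly equivalent to one ordinary DFT with $D/|G|$ points, with overhead $O(D)$. Special positions are allowed, and the smaller grid need not be compatible with the group (Theorem~\ref{thm:exact}(ii)).

\item \textbf{Single transforms of every size.} For each fixed $a\ge1$, one symmetric transform and the cyclic DFT of length $\lfloor D/|G|\rfloor$ reduce to each other with error $\exp(-(\log D)^a)$ and overhead $O(D\log\log D)$ (Theorem~\ref{thm:approx}).

\item \textbf{Exact single transforms for all space groups.} On grids with equal sides, and up to $O(D\log\log D)$ operations, the row--column bound is divided by $|G|$ if the point group is reducible over $\Q$. It is divided by at least $|G|/2$ for signed permutation groups. These cases cover dimension three (Theorem~\ref{thm:single}).
\end{itemize}

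Some ingredients have classical antecedents. Pre- and post-processing around an ordinary FFT, and multiplexing several symmetric sequences into one, are well known for parity and Hermitian symmetry \cite{CLW,Rabiner}, \cite[\S1.3.4.3.5]{Bricogne}. Our exchange theorem extends this idea to arbitrary point groups. Its small linear systems in frequency space resemble those of generalized sampling \cite{Papoulis}. Gaussian resampling is due to Dutt and Rokhlin \cite{DR}, and Harvey and van der Hoeven \cite{HH} used it to pass between nearby transform sizes. We use an invariant Gaussian and apply it by Bluestein's identity \cite{Bluestein}; a related splitting of the Gaussian appears in \cite{GL}.

Section~\ref{sec:setup} fixes the model and states the main theorems. Section~\ref{sec:exchange} derives the exchange algorithm and the exact reductions, and Section~\ref{sec:resample} treats single transforms of arbitrary size. Section~\ref{sec:complexity} contains the operation counts, Section~\ref{sec:example} specializes them to $Im\bar3m$, and Section~\ref{sec:conclusion} concludes.

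\section*{Notations and conventions}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\mathcal G$, $G$ & Crystallographic group and its finite quotient $\mathcal G/\Z^n$\\
$L$, $C$, $c$ & Full translation lattice, the group $L/\Z^n$, and its exponent\\
$P$, $m$ & Point group and its order, so that $|G|=|C|m$\\
$\A$, $\bm s$, $D$ & Grid matrix $\diag(N_1,\dots,N_n)$, grid shift, and $\det\A$\\
$X$, $\Xb$ & Index groups $\Z^n/\A\Z^n$ and $\Z^n/\A L$\\
$\widehat Y$, $F_Y$ & Character group and DFT of a finite abelian group $Y$\\
$E_B$ & The DFT of $(\Z/B)^n$\\
$S_{\A}$ & The DFT of $G$-invariant functions on $X$\\
$rT$ & The linear map $T$ applied to $r$ independent inputs\\
\bottomrule
\end{tabular}
\end{center}

\section{Mathematical setup and main results}\label{sec:setup}

\subsection{Crystallographic groups and admissible grids}

We use the setting of \cite{HJT}. The group $\mathcal G$ consists of affine maps $\bm x\mapsto\bm R_g\bm x+\bm t_g$ with $\bm R_g\in\mathrm{GL}_n(\Z)$ and $\bm t_g\in\Q^n$, and it contains the translations $\Z^n$ with finite quotient $G$. The grid $\A^{-1}(\Z^n+\bm s)$, where $\bm s\in[0,1)^n$, is \emph{admissible} if $\mathcal G$ preserves it. Equivalently, all
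\[
\bm M_g=\A\bm R_g\A^{-1},\qquad \bm z_g=(\bm M_g-\bm I)\bm s+\A\bm t_g
\]
are integral. Then $G$ acts on $X$ by $\bm x\mapsto\bm M_g\bm x+\bm z_g$, and $\A L\subseteq\Z^n$.

Throughout, $\mathcal G$ and $\kappa\ge1$ are fixed, and grids are admissible with $\max N_j\le\kappa\min N_j$. Implied constants may depend on $\mathcal G$ and $\kappa$, and $D$ is large. Thus $N_j=\Theta(D^{1/n})$, and the integer matrices $\bm M_g$ range over a finite set.

The DFT of a finite abelian group $Y$ is
\[
(F_Yf)(\eta)=\hat f(\eta)=\sum_{y\in Y}f(y)\overline{\eta(y)},\qquad\eta\in\widehat Y.
\]
The \emph{symmetric transform} $S_{\A}$ receives the values of a $G$-invariant function on $X$ at one point of each orbit and returns $\hat f$. Coefficients at conjugate frequencies differ by known phases. Asking for only one of them per orbit changes the operation count by at most $D$.

\subsection{Computational model}

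An \emph{operation} forms $\alpha u+\beta v$ from two available values, where $\alpha,\beta\in\C$ are precomputed. For a linear map $T$, let $\cost(T)$ be the least number of operations that compute it. Bluestein's algorithm \cite{Bluestein}, applied along cyclic factors, gives $\cost(F_Y)=O(|Y|\log|Y|)$ for every $Y$.

\begin{definition}\label{def:exact}
We write $T\preceq T'$ \emph{with overhead $E$} if there are linear maps $\Phi_1,\Phi_2$ of total cost at most $E$ such that
\[
Tf=\Phi_2(T'\Phi_1f,\,f)\qquad\text{for all }f,
\]
and their norms are polynomially bounded in the number of inputs and outputs of $T$ and $T'$. We write $T\equiv T'$ if reductions exist in both directions.
\end{definition}

\begin{definition}\label{def:approx}
For families of maps with $O(D)$ inputs and outputs, we write $T\lesssim T'$ if the following holds for each fixed $a\ge1$, with constants that may depend on $a$. There are linear maps $\Phi_1,\Phi_2$ of cost $O(D\log\log D)$ and norm at most $\exp((\log D)^{O(1)})$ such that
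\[
\|Tf-\Phi_2(T'\Phi_1f,\,f)\|_2\le \exp(-(\log D)^a)\,\|f\|_2\qquad\text{for all }f.
\]
We write $T\sim T'$ if this holds in both directions.
\end{definition}

Each reduction calls $T'$ once, as a black box. Exact reductions can be combined in direct sums, and a bounded number of them can be composed, with overheads adding up to a constant factor. An exact reduction with overhead $O(D\log\log D)$ gives $T\lesssim T'$. The relation $\lesssim$ is transitive: choose the outer reduction first, and then choose the accuracy of the inner one to compensate for the norms of the outer maps.

\subsection{Main results}

\begin{theorem}[Exact equivalence]\label{thm:exact}
For a fixed crystallographic group and admissible grids of bounded aspect ratio, the following hold with overhead $O(D)$.
\begin{enumerate}
\item[(i)] $|G|\,S_{\A}\equiv F_X$.
\item[(ii)] If $|G|$ divides $D$, then $S_{\A}\equiv F_Z$ for every subgroup $Z\le X$ of index $|G|$. In particular, one may take $Z\cong\Z^n/\A_1\Z^n$ for any factorization $\A=\A_0\A_1$ into positive integer diagonal matrices with $\det\A_0=|G|$.
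\end{enumerate}
\end{theorem}

\begin{theorem}[Equivalence at high accuracy]\label{thm:approx}
For a fixed crystallographic group and all admissible grids of bounded aspect ratio,
\[
S_{\A}\sim F_{\Z/D_G},\qquad D_G=\lfloor D/|G|\rfloor .
\]
\end{theorem}

\subsection{Pure translations and the Cooley--Tukey decomposition}

An invariant function on $X$ is the same thing as a $P$-invariant function on $\Xb$, where $P=G/C$ acts affinely with linear parts $\bm M_g$. Here $|\Xb|=D/|C|$. Its DFT on $X$ equals $|C|$ times its DFT on $\Xb$ at the characters of $\Xb$, and vanishes elsewhere. If $\overline S$ denotes the DFT of $P$-invariant functions on $\Xb$, then
\begin{equation}\label{eq:centering}
S_{\A}\equiv\overline S\qquad\text{with overhead }O(D).
\end{equation}

Next let $Y$ have index $k$ in a finite abelian group $Z$, with coset representatives $x_1,\dots,x_k$. Put $f_i(y)=f(x_i+y)$ for $y\in Y$. Then
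\begin{equation}\label{eq:CT}
\hat f(\chi)=\sum_{i=1}^k\overline{\chi(x_i)}\,\hat f_i(\chi|_Y),\qquad\chi\in\widehat Z.
\end{equation}
For fixed $\eta\in\widehat Y$, the map from $(\hat f_i(\eta))_i$ to $(\hat f(\chi))_{\chi|_Y=\eta}$ is a unitary diagonal matrix followed by $F_{Z/Y}$. Both this map and its inverse cost $O(k\log 2k)$. Hence
\begin{equation}\label{eq:CTeq}
F_Z\equiv kF_Y\qquad\text{with overhead }O(|Z|\log2k).
\end{equation}

\section{Algorithmic framework and exact symmetry reduction}\label{sec:exchange}

The simplest case of the construction is classical. Let $f_1,f_2$ be even functions on $\Z/N$ and put $w(y)=f_1(y)+f_2(y+1)$. Then
\[
\hat w(\pm h)=\hat f_1(h)+e^{\pm2\pi ih/N}\hat f_2(h).
\]
These two equations determine $\hat f_1(h)$ and $\hat f_2(h)$ unless $2h\equiv0\pmod N$, and the remaining coefficients can be summed directly. We show that a short filter similarly converts any symmetry type into any other with the same number of layers.

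\subsection{Layered sets}

In this subsection and the next two, $P$ is any finite group of order $m$ acting on a finite abelian group $Y$ by automorphisms $R_g$, and implied constants depend only on $m$. The action on characters is $g\eta=\eta\circ R_g^{-1}$. Fix $v\in Y$ and $\ell\ge1$ such that
\begin{equation}\label{eq:sep}
R_gv-v\ \text{ has order at least }\ell\qquad\text{for all }g\ne1,
\end{equation}
and set
\[
\mu=|Y|\Bigl(1+\frac{\log|Y|}{\ell}\Bigr).
\]
In all applications $\mu=O(|Y|)$.

\begin{definition}
A \emph{layered set} with $k$ layers is a set $\Xi=I\times Y$, $|I|=k$, with an action of $P$ of the form
\[
g(i,y)=(gi,\;R_gy+z_{g,i}).
\]
Its \emph{layer transform} $T_\Xi$ receives an invariant function on $\Xi$, given on orbit representatives, and returns the DFT of each layer. We write $T_0$ for the case of one layer with the action $y\mapsto R_gy$.
\end{definition}

We regard a function on $\Xi$ as a map $\bm f:Y\to\C^k$ and put $(g\bm f)(\xi)=\bm f(g^{-1}\xi)$ for $\xi\in\Xi$. The substitution $y'=R_gy+z_{g,i}$ gives
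\[
\widehat{(g\bm f)}_{gi}(g\eta)=\overline{(g\eta)(z_{g,i})}\;\hat f_i(\eta).
\]
Thus there are unitary matrices $\bm U(g,\eta)$, with $\bm U(1,\eta)=\bm I$, such that
\begin{equation}\label{eq:U}
\widehat{g\bm f}(g\eta)=\bm U(g,\eta)\,\hat{\bm f}(\eta).
\end{equation}

Call $\eta$ \emph{regular} if $(g\eta)(v)\ne\eta(v)$ for all $g\ne1$, and \emph{exceptional} otherwise. A regular character has trivial stabilizer.

\begin{lemma}\label{lem:exceptional}
There are $O(|Y|/\ell)$ exceptional characters. The Fourier coefficients of a function on $Y$ at all of them can be computed with $O(\mu)$ operations.
\end{lemma}

\begin{proof}
The solutions of $(g\eta)(v)=\eta(v)$ are the characters of $Y/\langle R_g^{-1}v-v\rangle$, a group of order at most $|Y|/\ell$. For each $g\ne1$, sum the function over the cosets and apply the DFT of this quotient.
\end{proof}

\subsection{Algorithm derivation for a bounded number of layers}

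Let $\Xi$ and $\Xi'$ be layered sets over $Y$ with the same number $k\le m$ of layers. We compute $T_\Xi$ from one call to $T_{\Xi'}$ in three steps.

\paragraph{Step 1: filtering and symmetrization.}
Choose matrices $\bm H_0,\dots,\bm H_{m-1}\in\C^{k\times k}$. For an invariant function $\bm f$ on $\Xi$, define
\begin{equation}\label{eq:filter}
\bm\varphi(y)=\sum_{j=0}^{m-1}\bm H_j\,\bm f(y+jv),\qquad
\bm f'=\sum_{g\in P}g^{-1}\bm\varphi .
\end{equation}
Here $\bm\varphi$ is regarded as a function on $\Xi'$, and the second sum uses the action on $\Xi'$. So $\bm f'$ is a valid input of $T_{\Xi'}$.

\paragraph{Step 2: matrix representation.}
Put $\bm H(\eta)=\sum_j\eta(v)^j\bm H_j$, so that $\hat{\bm\varphi}(\eta)=\bm H(\eta)\hat{\bm f}(\eta)$. Let $\bm U'$ denote the matrices \eqref{eq:U} of $\Xi'$. Applying \eqref{eq:U} first to $g^{-1}\bm\varphi$ and then to the invariant function $\bm f$ yields
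\[
\widehat{g^{-1}\bm\varphi}(\eta)=\bm U'(g,\eta)^{-1}\hat{\bm\varphi}(g\eta)
=\bm U'(g,\eta)^{-1}\bm H(g\eta)\,\bm U(g,\eta)\,\hat{\bm f}(\eta).
\]
Consequently,
\begin{equation}\label{eq:W}
\hat{\bm f}'(\eta)=\bm W(\eta)\,\hat{\bm f}(\eta),\qquad
\bm W(\eta)=\sum_{g\in P}\bm U'(g,\eta)^{-1}\bm H(g\eta)\,\bm U(g,\eta).
\end{equation}

\paragraph{Step 3: choice of the filter.}
One filter has to serve all regular characters at once.

\begin{lemma}\label{lem:invertible}
There are matrices $\bm H_j$ with entries of modulus one such that, for every regular $\eta$, the matrix $\bm W(\eta)$ is invertible and $\|\bm W(\eta)^{-1}\|\le(2|Y|)^{O(1)}$.
\end{lemma}

\begin{proof}
Fix a regular $\eta$ and consider
\[
p(z)=\prod_{g\ne1}\frac{z-(g\eta)(v)}{\eta(v)-(g\eta)(v)}=\sum_{j=0}^{m-1}p_jz^j .
\]
Distinct $|Y|$-th roots of unity are at distance at least $4/|Y|$, so $|p_j|\le|Y|^{m-1}$. For the choice $\bm H_j=p_j\bm I$ we have $\bm H(\eta)=\bm I$ and $\bm H(g\eta)=\bm0$ for $g\ne1$, whence $\bm W(\eta)=\bm I$. Now $\det\bm W(\eta)$ is a homogeneous polynomial of degree $k$ in the $mk^2$ entries of the $\bm H_j$. It has $O(1)$ monomials and equals $1$ at the point just described. One of its coefficients therefore has modulus $\Omega(|Y|^{-k(m-1)})$.

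Number the entries by $0\le\nu<mk^2$ and substitute $\zeta^{(k+1)^\nu}$ for entry $\nu$. Distinct monomials become distinct powers of $\zeta$. We obtain a nonzero polynomial
\[
\Delta_\eta(\zeta)=b_\eta\prod_i(\zeta-\omega_{\eta,i})
\]
with the same coefficients and with degree at most $d=(k+1)^{mk^2}$. Its coefficients are bounded in modulus by $2^d|b_\eta|\prod_i\max(1,|\omega_{\eta,i}|)$.

The polynomials $\Delta_\eta$, for regular $\eta$, have at most $d|Y|$ roots in total. The open discs of radius $\sigma=2/(d|Y|+1)$ about the $(d|Y|+1)$-th roots of unity are disjoint, so one of them contains no root. Let $\zeta$ be its center. For each root $\omega$ we have $|\zeta-\omega|\ge\frac\sigma2\max(1,|\omega|)$, as is seen by separating the cases $|\omega|\le2$ and $|\omega|>2$. Hence $|\Delta_\eta(\zeta)|$ is at least $(\sigma/4)^d$ times the largest modulus of a coefficient. This gives
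\[
|\det\bm W(\eta)|\ge(2|Y|)^{-O(1)}\qquad\text{for every regular }\eta.
\]
The entries of $\bm W(\eta)$ are $O(1)$, and Cramer's rule completes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{Exchange of symmetry types}\label{alg:exchange}
\begin{algorithmic}[1]
\REQUIRE An invariant function $\bm f$ on $\Xi$, a routine for $T_{\Xi'}$, and the precomputed matrices $\bm H_j$ and $\bm W(\eta)^{-1}$ of Lemma~\ref{lem:invertible}.
\ENSURE $\hat{\bm f}(\eta)$ for all $\eta\in\widehat Y$.
\STATE Form $\bm f'$ by \eqref{eq:filter}.
\STATE Compute $\hat{\bm f}'$ with one call to $T_{\Xi'}$.
\STATE For each regular $\eta$, set $\hat{\bm f}(\eta)\leftarrow\bm W(\eta)^{-1}\hat{\bm f}'(\eta)$.
\STATE For the exceptional $\eta$, compute $\hat{\bm f}(\eta)$ from $\bm f$ by Lemma~\ref{lem:exceptional}.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:exchange} is correct by \eqref{eq:W}. Lines 1 and 3 cost $O(|Y|)$, and line 4 costs $O(\mu)$. The roles of $\Xi$ and $\Xi'$ can be interchanged, so
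\begin{equation}\label{eq:bounded}
T_\Xi\equiv T_{\Xi'}\qquad\text{with overhead }O(\mu).
\end{equation}

\subsection{An arbitrary number of layers}

\begin{theorem}[Exchange theorem]\label{thm:exchange}
Assume \eqref{eq:sep}, and let $\Xi$ be a layered set with $k\ge1$ layers. With overhead $O(k\mu)$,
\[
T_\Xi\equiv kT_0,\qquad F_Y\equiv mT_0,\qquad
\lfloor k/m\rfloor F_Y\preceq T_\Xi\preceq\lceil k/m\rceil F_Y .
\]
\end{theorem}

\begin{proof}
Split the layers into $P$-orbits. The restrictions of an invariant function to different orbits are independent, so $T_\Xi$ is the direct sum of the corresponding layer transforms. An orbit has $k'\le m$ layers, and \eqref{eq:bounded} makes its transform equivalent to $k'T_0$. Summation over the orbits proves the first relation.

For the second, take $\Xi'=P\times Y$ with $g(i,y)=(gi,R_gy)$. An invariant function on $\Xi'$ is an arbitrary function on the layer $i=1$, and the DFTs of the other layers are permutations of the DFT of this one. Thus $F_Y\equiv T_{\Xi'}\equiv mT_0$. The third relation follows by padding with zero inputs, since $m\lfloor k/m\rfloor\le k\le m\lceil k/m\rceil$.
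\end{proof}

\subsection{Proof of the exact equivalence theorem}

We return to the point group $P$. Let $Y\le\Xb$ be invariant under the $\bm M_g$, with index $k$. After coset representatives are chosen, $\Xb$ is a layered set $\Xi$ over $Y$ with $k$ layers. By \eqref{eq:centering} and \eqref{eq:CT},
\begin{equation}\label{eq:layers}
S_{\A}\equiv T_\Xi\qquad\text{with overhead }O(D\log2k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The $\bm M_g$ range over a finite set, so there is a bounded vector $\bm v_0\in\Z^n$ with $\bm M_g\bm v_0\ne\bm v_0$ for all $g\in P\setminus\{1\}$. A bounded nonzero $\bm u\in\Z^n$ has order $\Omega(D^{1/n})$ in $\Xb$, because $q\bm u\in\A L$ implies $cq\bm u\in\A\Z^n$. Hence \eqref{eq:sep} holds with $\ell=\Omega(D^{1/n})$ for $Y=\Xb$, $v=\bm v_0$, and for $Y=m\Xb$, $v=m\bm v_0$. In both cases $\mu=O(|Y|)$.

(i) Take $Y=\Xb$. There is one layer, so Theorem~\ref{thm:exchange} gives $mS_{\A}\equiv mT_0\equiv F_{\Xb}$. By duality, the quotient $\Xb$ of $X$ is isomorphic to a subgroup of $X$, of index $|C|$. Now \eqref{eq:CTeq} gives
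\[
|G|\,S_{\A}\equiv|C|\,F_{\Xb}\equiv F_X .
\]

(ii) If $|G|$ divides $D$, then $m$ divides $|\Xb|$. Write $\Xb\cong\prod_{i=1}^n\Z/d_i$ and take $Y=m\Xb$. Its index $k=\prod_i\gcd(d_i,m)$ is at most $m^n$ and is divisible by $\gcd(\prod_id_i,m)=m$. By \eqref{eq:layers} and Theorem~\ref{thm:exchange},
\[
S_{\A}\equiv(k/m)\,F_Y,\qquad (k/m)\,|Y|=D/|G|=|Z|.
\]
Choose a subgroup $Y'\le X$ isomorphic to $Y$ and put $Y''=Y'\cap Z$. This subgroup has bounded index in $X$. By \eqref{eq:CTeq}, both $(k/m)F_Y$ and $F_Z$ are equivalent to $|Z|/|Y''|$ copies of $F_{Y''}$, with overhead $O(D)$. For the last assertion, take $Z=\A_0\Z^n/\A\Z^n$.
\end{proof}

We also need layers of a prescribed shape, whose number may grow with $D$.

\begin{proposition}\label{prop:B}
Suppose that $cB$ divides every $N_j$, and put $r=D/(|G|B^n)$. Then $\Xb$ has an invariant subgroup $Y_B\cong L/BL$ of index $mr$, for which \eqref{eq:sep} holds with $\ell=\Omega(B)$. With $T_0$ taken over $Y_B$, and with overhead $O(D\log(2D/B^n))$,
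\[
S_{\A}\equiv(mr)\,T_0,\qquad \lfloor r\rfloor E_B\preceq S_{\A}\preceq\lceil r\rceil E_B .
\]
\end{proposition}

\begin{proof}
Since $cL\subseteq\Z^n$, we have $B^{-1}\A L\subseteq\Z^n$. Put $Y_B=B^{-1}\A L/\A L$. The map $B\A^{-1}$ identifies $Y_B$ with $L/BL\cong(\Z/B)^n$ and carries $\bm M_g$ to $\bm R_g$. Fix $\bm v\in L$ moved by every $\bm R_g\ne\bm I$. Each $\bm R_g\bm v-\bm v$ has order $\Omega(B)$ in $L/BL$, so $\mu=O(B^n)$. Apply \eqref{eq:layers} and Theorem~\ref{thm:exchange}.
\end{proof}

\section{Symmetry reduction on grids of arbitrary size}\label{sec:resample}

We now move invariant data to a nearby grid on which Proposition~\ref{prop:B} applies. Put $\delta=1/\log D$. The \emph{blocks} are the parts of the finest partition of $\{1,\dots,n\}$ for which all $\bm R_g$ are block diagonal.

\subsection{Invariant Gaussian resampling}

\begin{lemma}\label{lem:resample}
Let $(\A,\bm s)$ and $(\A',\bm s')$ be admissible grids of bounded aspect ratio with $\Theta(D)$ points. Suppose that $\A'=\bm\rho\A$, where the diagonal matrix $\bm\rho$ is constant on each block and has diagonal entries in $[1+\delta,2]$. Then $S_{\A}\lesssim S_{\A'}$.
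\end{lemma}

\begin{proof}
Fix $a\ge1$, and put $\tau=(\log D)^{a+2}$ and $w=\lceil\tau^2\rceil$. The matrix $\bm Q=\sum_{g\in P}\bm M_g^{\mathsf T}\bm M_g$ is block diagonal, has eigenvalues between $1$ and $O(1)$, and satisfies $\bm M_g^{\mathsf T}\bm Q\bm M_g=\bm Q$. Write $\langle\bm\xi,\bm\xi'\rangle_*=\bm\xi^{\mathsf T}\bm Q^{-1}\bm\xi'$, with norm $\|\cdot\|_*$. We use the following Gaussian and its Fourier integral:
\[
\gamma(\bm y)=e^{-\pi\bm y^{\mathsf T}\bm Q\bm y/\tau},\qquad
\hat\gamma(\bm\xi)=\tau^{n/2}(\det\bm Q)^{-1/2}e^{-\pi\tau\|\bm\xi\|_*^2}.
\]

\emph{Step 1: symmetry inheritance.}
Let $\bm x_{\bm j}=\A^{-1}(\bm j+\bm s)$ and $\bm x'_{\bm k}=\A'^{-1}(\bm k+\bm s')$. Extend the invariant input $f$ periodically to $\Z^n$ and define
\begin{equation}\label{eq:u}
u(\bm k)=\sum_{\bm j\in\Z^n}f(\bm j)\,\gamma\bigl(\A(\bm x'_{\bm k}-\bm x_{\bm j})\bigr).
\end{equation}
Each $g\in\mathcal G$ permutes both grids and multiplies the argument of $\gamma$ by $\bm M_g$. Hence $u$ is periodic modulo $\A'\Z^n$ and $G$-invariant.

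\emph{Step 2: aliasing.}
For $\bm h\in\Z^n$, put
\[
\tilde f(\bm h)=\sum_{\bm j\bmod\A}f(\bm j)e^{-2\pi i\bm h\cdot\bm x_{\bm j}},\qquad
\tilde u(\bm h)=\sum_{\bm k\bmod\A'}u(\bm k)e^{-2\pi i\bm h\cdot\bm x'_{\bm k}}.
\]
These are the DFT coefficients multiplied by known phases. Insert \eqref{eq:u} and unfold the sums, so that $\bm j$ runs over one period and $\bm k$ over $\Z^n$. Poisson summation in $\bm k$ then gives
\begin{equation}\label{eq:poisson}
\tilde u(\bm h)=\det\bm\rho\sum_{\bm l\in\Z^n}e^{2\pi i\bm l\cdot\bm s'}\,
\hat\gamma(\bm\xi+\bm\rho\bm l)\,\tilde f(\bm h+\A'\bm l),\qquad\bm\xi=\A^{-1}\bm h.
\end{equation}
In each class modulo $\A\Z^n$, choose $\bm h$ with $\|\bm\xi\|_*$ minimal. Then $\|\bm\xi\|_*^2\le n$, so $1/\hat\gamma(\bm\xi)\le e^{O(\tau)}$. Write $\bm l=\sum_b\bm l_b$ as a sum of its block components, which are orthogonal integer vectors. Minimality gives $2\langle\bm\xi,\bm l_b\rangle_*\ge-\|\bm l_b\|_*^2$. If $\rho_b$ is the value of $\bm\rho$ on block $b$, it follows that
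\[
\|\bm\xi+\bm\rho\bm l\|_*^2-\|\bm\xi\|_*^2\ge\sum_b\rho_b(\rho_b-1)\|\bm l_b\|_*^2\ge\delta\|\bm l\|_*^2 .
\]
Dividing \eqref{eq:poisson} by the coefficient of its main term, we obtain
\begin{equation}\label{eq:alias}
\left|\frac{\tilde u(\bm h)}{\hat\gamma(\bm\xi)\det\bm\rho}-\tilde f(\bm h)\right|
\le\|f\|_1\sum_{\bm l\ne\bm0}e^{-\pi\tau\delta\|\bm l\|_*^2}
\le e^{-\Omega((\log D)^{a+1})}\|f\|_1 ,
\end{equation}
where $\|f\|_1$ is taken over one period.

\emph{Step 3: fast evaluation.}
Cover one period of the indices $\bm k$ by $O(D/w^n)$ cubes $\bm k_0+[0,w)^n$. For each cube put $\bm j_0=\lfloor\bm\rho^{-1}\bm k_0\rfloor$, and keep in \eqref{eq:u} only the terms with $\|\bm j-\bm j_0\|_\infty\le3w$. With $\bm k=\bm k_0+\bm\alpha$ and $\bm j=\bm j_0+\bm\beta$, the argument of $\gamma$ is
\[
\bm y=\bm\rho^{-1}\bm\alpha-\bm\beta+\bm\theta,
\]
where $\bm\theta$ depends only on the cube and $\|\bm\theta\|_\infty\le2$. Every omitted term has $\|\bm y\|_\infty\ge w$. The omitted weights therefore sum to $O(\tau^{n/2}e^{-\pi w^2/(2\tau)})=e^{-\Omega(\tau^3)}$.

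Since $\bm\rho$ commutes with $\bm Q$, the matrix $\bm\rho^{-1}\bm Q$ is symmetric. Comparing the terms that are bilinear in $\bm\alpha$ and $\bm\beta$ shows that
\[
\bm y^{\mathsf T}\bm Q\bm y=(\bm\alpha-\bm\beta)^{\mathsf T}\bm\rho^{-1}\bm Q(\bm\alpha-\bm\beta)+q_1(\bm\alpha)+q_2(\bm\beta)
\]
for some functions $q_1,q_2$. On each cube, the truncated sum is thus a convolution of size $O(w^n)$ between two diagonal scalings. It costs $O(w^n\log w)$, and all cubes together cost $O(D\log w)=O(D\log\log D)$.

Pass the truncated values at the orbit representatives to $S_{\A'}$. They define an invariant function that differs from $u$ by at most $e^{-\Omega(\tau^3)}\|f\|_\infty$ at each point. Rescale the selected outputs as in \eqref{eq:alias}. This enlarges the truncation error by at most $D^{O(1)}e^{O(\tau)}$. Together with \eqref{eq:alias}, the error in operator norm is below $\exp(-(\log D)^a)$ for large $D$. Both auxiliary maps have norm $e^{O(\tau)}$, as Definition~\ref{def:approx} requires.
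\end{proof}

\subsection{Proof of the equivalence at high accuracy}

\begin{proposition}\label{prop:normal}
Let $B$ and $r$ be integers with
\[
B=\Theta(\delta D^{1/n}),\qquad r=(1+O(\delta))\frac{D}{|G|B^n}.
\]
Then $S_{\A}\sim rE_B$.
\end{proposition}

\begin{proof}
If $(\bm R_g)_{ij}\ne0$, then $(\bm M_g)_{ij}=(\bm R_g)_{ij}N_i/N_j$ is a bounded nonzero integer. By the definition of the blocks, the ratios $N_i/N_j$ within a block therefore lie in a fixed finite set of rationals. Let $b_1$ be a common denominator of these ratios, and let $b_0\ge1$ be an integer with $b_0\bm t_g\in\Z^n$ for all $g$. Note that $c$ divides $b_0$.

Select one index $j$ in each block. Let $N_j^+$ be the smallest multiple of $b_0b_1B$ that is at least $(1+\delta)N_j$. Let $N_j^-$ be the largest such multiple that is at most $N_j/(1+\delta)$. Scale the other sides of the block in the same proportion. The resulting matrices $\A^\pm$ have diagonal entries $(1+O(\delta))N_i$, all divisible by $b_0B$. They give the same matrices $\bm M_g$ as $\A$, so they are admissible with shift $\bm0$.

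Put $r^\pm=\det\A^\pm/(|G|B^n)$. Proposition~\ref{prop:B}, whose overhead is now $O(D\log\log D)$, and Lemma~\ref{lem:resample} give
\[
\lfloor r^-\rfloor E_B\lesssim S_{\A^-}\lesssim S_{\A}\lesssim S_{\A^+}\lesssim\lceil r^+\rceil E_B .
\]
Since $r=\Theta(\delta^{-n})$, the integers $\lfloor r^-\rfloor$ and $\lceil r^+\rceil$ differ from $r$ by $O(\delta r)$. That many copies of $E_B$ can be computed directly with $O(\delta rB^n\log D)=O(D)$ operations. Both ends of the chain are therefore equivalent to $rE_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $b=\lfloor D_G^{1/n}/n!\rfloor$ and $N'_j=(b+j)\,n!+1$ for $1\le j\le n$. A prime dividing two of these numbers would divide $(j-i)\,n!$ and hence $n!$, which is impossible. So they are pairwise coprime, and $\prod_j\Z/N'_j$ is cyclic of order $D'=(1+O(\delta))D_G$.

Apply Proposition~\ref{prop:normal} to $S_{\A}$ and, with the same $B$ and $r$, to the trivial symmetry group on the grid $\diag(N'_1,\dots,N'_n)$. This gives $S_{\A}\sim rE_B\sim F_{\Z/D'}$. Next apply it in dimension one, with trivial symmetry group, to the lengths $D'$ and $D_G$. The common parameters $B_1=\lfloor\delta D_G\rfloor$ and $r_1=\lfloor D_G/B_1\rfloor$ satisfy its hypotheses for both lengths. Hence $F_{\Z/D'}\sim r_1F_{\Z/B_1}\sim F_{\Z/D_G}$.
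\end{proof}

\section{Computational complexity analysis}\label{sec:complexity}

\subsection{Optimality of the speedup}

Let $\cost_a(T)$ be the least cost of a matrix within $\exp(-(\log D)^a)$ of $T$ in operator norm.

\begin{corollary}\label{cor:cost}
For admissible grids of bounded aspect ratio, the following hold.
\begin{enumerate}
\item[(i)] $\cost(|G|S_{\A})=\cost(F_X)+O(D)$. In particular,
\[
\cost(S_{\A})\ge\frac{\cost(F_X)}{|G|}-O(D).
\]
\item[(ii)] If $Z\le X$ has index $|G|$, then $\cost(S_{\A})=\cost(F_Z)+O(D)$.
\item[(iii)] For every $a\ge1$ there is an $a'$ such that
\[
\cost_a(S_{\A})\le\cost_{a'}(F_{\Z/D_G})+O(D\log\log D),
\]
and the same holds with the two transforms interchanged.
\end{enumerate}
\end{corollary}

\begin{proof}
Insert optimal algorithms into the reductions of Theorems~\ref{thm:exact} and~\ref{thm:approx}. For (i), note also that $\cost(|G|S_{\A})\le|G|\cost(S_{\A})$. For (iii), take the reduction with exponent $a+1$ and choose $a'$ large enough to compensate for the norms of its two maps.
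\end{proof}

The lower bound in (i) is relative to the unknown true cost of the DFT. It places no restriction on the constants or on the structure of the linear algorithm.

\subsection{Comparison with the radix-2 FFT}

In the setting of Proposition~\ref{prop:B}, we have
\begin{equation}\label{eq:twostage}
\cost(S_{\A})\le\lceil r\rceil\cost(E_B)+\Bigl(\frac{B^n}{m}+O(B^{n-1})\Bigr)\cost(F_{\Xb/Y_B})+O(D).
\end{equation}
Indeed, Theorem~\ref{thm:exchange} supplies the layer transforms. It then suffices to evaluate \eqref{eq:CT} above one character $\eta$ in each orbit of $\widehat{Y_B}$, since all other coefficients follow by phases. By Lemma~\ref{lem:exceptional}, there are $B^n/m+O(B^{n-1})$ orbits.

In our model, the radix-2 FFT on an abelian $2$-group $Y$ takes $|Y|\log_2|Y|$ operations.

\begin{corollary}\label{cor:radix2}
For every fixed $a\ge1$ and all admissible grids of bounded aspect ratio,
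\[
\cost_a(S_{\A})\le\frac{D\log_2D}{|G|}+O(D\log\log D).
\]
If all $N_j$ are powers of two, then $\cost(S_{\A})\le(D\log_2D)/|G|+O(D)$.
\end{corollary}

\begin{proof}
For the first bound, let $B$ be a power of two in Proposition~\ref{prop:normal}. For the second, note that $c$ is a power of two, because $C$ embeds in $X$. Use \eqref{eq:twostage} with a power of two $B=\Theta(D^{1/(2n)})$. The two main terms are $(D/|G|)\log_2B^n$ and $(D/|G|)\log_2(mr)$, and $mrB^n\le D$. The remaining terms are $O(D)$.
\end{proof}

\subsection{Exact single transforms on grids with equal sides}

Let $\lambda(N)=O(\log2N)$ be any nondecreasing function such that $\cost(F_{\Z/N})\le N\lambda(N)$ for all $N$. For $\A=N\bm I$, the row--column method gives $\cost(F_X)\le n\lambda(N)D$.

\begin{theorem}\label{thm:single}
Let $n\ge2$ and let the grid with $\A=N\bm I$ be admissible. Then
\[
\cost(S_{\A})\le\vartheta\,\frac{n\lambda(N)D}{|G|}+O(D\log\log D)
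\]
holds
\begin{enumerate}
\item[(i)] with $\vartheta=1$ if $P$ is reducible over $\Q$;
\item[(ii)] with $\vartheta=2$ if $P$ is conjugate in $\mathrm{GL}_n(\Q)$ to a group of signed permutation matrices.
\end{enumerate}
In dimension three, (i) covers the 194 noncubic space groups and (ii) the 36 cubic ones.
\end{theorem}

\begin{proof}
Admissibility implies $c\mid N$. We abbreviate $\lambda=\lambda(N)$.

(i) Write $N=N'N''$, where $N''$ is the largest divisor of $N$ coprime to $|G|$. Then $c\mid N'$. Suppose first that $N'/c\ge\log D$. All prime factors of $N'/c$ are at most $|G|$, so it has a divisor $K$ with $\log D\le K\le|G|\log D$. Proposition~\ref{prop:B} with $B=N/(cK)$ gives
\[
\cost(S_{\A})\le(r+1)\,n\lambda B^n+O(D\log\log D).
\]
This is the claim, because $rB^n=D/|G|$ and $\lambda B^n=O(D)$.

Otherwise take $B=N''$. Then $S_{\A}\preceq(mr)T_0$ with overhead $O(D\log\log D)$, so it suffices to prove
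\begin{equation}\label{eq:T0}
\cost(T_0)\le n\lambda B^n/m+O(B^n).
\end{equation}
Let $L_1$ be the intersection of $L$ with a nonzero proper invariant rational subspace. Average a projection of $L$ onto $L_1$ over $P$, and let $L_2$ be the intersection of $L$ with the kernel of the average. Both lattices are invariant, and $mL\subseteq L_1\oplus L_2\subseteq L$. Since $B$ is coprime to $m$,
\[
L/BL=Y_1\oplus Y_2,\qquad Y_i=L_i/BL_i\cong(\Z/B)^{n_i},\qquad n_1,n_2\ge1.
\]

We first transform along $Y_1$, with layers indexed by $Y_2$. The kernel $P_1$ of the action on $L_1$ acts faithfully on $L_2$. A fixed integer matrix other than the identity fixes $O(|Y_2|/B)$ points modulo $B$. Hence the set $Y_2^\circ$ of points with trivial $P_1$-stabilizer omits only $O(|Y_2|/B)$ layers, and we transform these directly at total cost $O(B^n)$.

The set $Y_2^\circ$ is $P$-invariant because $P_1$ is normal. On its layers, the input is an invariant function on $(Y_2^\circ/P_1)\times Y_1$. This is a layered set for $P/P_1$ with at most $|Y_2|/|P_1|$ layers. The group $P/P_1$ acts faithfully on $L_1$, so \eqref{eq:sep} holds with $\ell=\Omega(B)$. By Theorem~\ref{thm:exchange}, the first stage costs at most
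\[
\lceil|Y_2|/m\rceil\cost(F_{Y_1})+O(B^n)\le n_1\lambda B^n/m+O(B^n).
\]
Its output is invariant under the linear action of $P$ on $\widehat{Y_1}\times Y_2$. Since $\widehat{Y_1}\cong L_1^*/BL_1^*$, where $L_1^*$ is the dual lattice, the same argument applies to the transform along $Y_2$. Adding the two costs proves \eqref{eq:T0}.

(ii) Suppose first that $N/c$ has a divisor $K$ with $\log D\le K\le N/(c\log D)$, and put $B=N/(cK)$. The group $\Xb/Y_B=\Z^n/cKL$ is a product of $n$ cyclic groups of order at most $N$, so its DFT costs at most $n\lambda mr$. As $B,K\ge\log D$, inequality \eqref{eq:twostage} gives $2n\lambda D/|G|+O(D)$.

If there is no such divisor, multiply the prime factors of $N/c$ in increasing order. The first partial product that reaches $\log D$ exceeds $N/(c\log D)$. Its last factor $p$ satisfies $p>N/(c\log^2D)>\sqrt N$. Thus $p$ is the final prime factor, and $N/p<c\log D$. By Proposition~\ref{prop:B} with $B=p$, it suffices to prove
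\begin{equation}\label{eq:T0p}
\cost(T_0)\le2n\lambda p^n/m+O(p^n\log\log p).
\end{equation}

For large $p$, the rational conjugation is invertible modulo $p$. We may therefore assume that $P$ acts on $(\Z/p)^n$ by signed permutations. Outputs with a zero coordinate, and the contributions of inputs with a zero coordinate, are obtained from $O(1)$ transforms of dimension $n-1$ and $O(p^n)$ additions.

For the rest we use Rader's reindexing \cite{Rader} in each coordinate. Let $\omega$ be a primitive root modulo $p$, and write $x_i=\omega^{-v_i}$ and $h_i=\omega^{u_i}$. The remaining sum is the convolution on $(\Z/(p-1))^n$ of
\[
f_0(\bm v)=f(\omega^{-v_1},\dots,\omega^{-v_n})\qquad\text{with}\qquad
\psi(\bm u)=e^{-2\pi i(\omega^{u_1}+\dots+\omega^{u_n})/p}.
\]
In these coordinates, a signed permutation permutes the $v_i$ and adds $(p-1)/2$ to some of them. This is the action, on the admissible grid $(p-1)\bm I$ with shift $\bm0$, of a fixed crystallographic group whose finite quotient has order $m$. Its point group fixes $(1,\dots,1)$ and is thus reducible. By (i), its symmetric transform $S'$ satisfies
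\[
\cost(S')\le n\lambda p^n/m+O(p^n\log\log p).
\]

The kernel $\psi$ is invariant under permutations, so $\psi*f_0$ has the same symmetry as $f_0$. We compute $\hat f_0$ by $S'$, multiply by the precomputed $\hat\psi$, and apply the adjoint $S'^*$. At each orbit representative, this returns the value of $\psi*f_0$ multiplied by $(p-1)^n$ and by the size of the orbit. By the transposition principle \cite[Chapter~13]{BCS}, the costs of a matrix and its adjoint differ by at most a constant times the number of rows and columns. Hence $\cost(S'^*)\le\cost(S')+O(p^n)$, which proves \eqref{eq:T0p}.

Finally, every noncubic point group in dimension three preserves a rational line, and every cubic one consists of signed permutations in a conventional basis.
\end{proof}

\section{Symmetry reduction for \texorpdfstring{$Im\bar3m$}{Im-3m}}\label{sec:example}

Consider the main example of \cite{HJT}, with $\A=N\bm I_3$ and $\bm s=(\frac12,\frac12,\frac12)^{\mathsf T}$. Here $m=48$, $|C|=c=2$ and $|G|=96$, and the grid is admissible precisely for even $N$. The recursion in \cite{HJT} is carried out for $N=2^j$. Our results give the following.

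\begin{center}
\begin{tabular}{lll}
\toprule
Side $N$ & Statement & Additional operations\\
\midrule
even & $96\,S_{\A}\equiv$ one DFT of size $N\times N\times N$ & $O(D)$\\
even & $12\,S_{\A}\equiv$ one DFT of size $\frac N2\times\frac N2\times\frac N2$ & $O(D)$\\
multiple of $12$ & $S_{\A}\equiv$ one DFT of size $\frac N4\times\frac N4\times\frac N6$ & $O(D)$\\
even & $S_{\A}\sim$ one DFT of length $\lfloor N^3/96\rfloor$ & $O(D\log\log D)$\\
power of two & exact cost at most $\frac1{96}D\log_2D$ & $O(D)$\\
even & exact cost at most $\frac1{48}\cdot3\lambda(N)D$ & $O(D\log\log D)$\\
\bottomrule
\end{tabular}
\end{center}

The second row follows from Proposition~\ref{prop:B} with $B=N/2$. Each transform has four layers, so twelve transforms have $48=m$ layers. In the third row, the factor $\A_0=\diag(4,4,6)$ is not compatible with the threefold axis in the sense of \cite{HJT}. It can be used because Theorem~\ref{thm:exact}(ii) depends only on its determinant.

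\section{Conclusion and outlook}\label{sec:conclusion}

For a fixed crystallographic group and admissible grids of bounded aspect ratio, we have related the symmetric and the ordinary DFT by reductions in both directions. The reductions are exact, with linear overhead, for batches of $|G|$ transforms, and for single transforms when $|G|$ divides $D$. For single transforms of every size they hold with error $\exp(-(\log D)^a)$ and overhead $O(D\log\log D)$. Any improvement of the ordinary DFT beyond these overheads passes to the corresponding symmetric problem, and conversely.

The results concern operation counts, and we report no numerical experiments. The implied constants are large, and we do not claim stability in fixed-precision arithmetic. The auxiliary maps have polynomially bounded norm in the exact reductions and quasi-polynomially bounded norm in the approximate ones. Short, well-conditioned filters for individual space groups would be the first step toward an implementation.

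On the theoretical side, we have not obtained the full factor $|G|$ for a single exact transform on a prime grid when the point group is irreducible over $\Q$. Theorem~\ref{thm:single} loses a factor of two for signed permutation groups, and it does not cover groups such as the Weyl group of type $\mathsf E_8$.

\end{document}
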